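# A Cube-Root Law for Private Beacons over Correlated Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Beacon tells a researcher whether a database contains a patient with given values at given positions. Under differential privacy it can only promise to find patterns shared by at least $T$ patients. For arbitrary data on $M$ positions, $T$ must grow like $\sqrt M$. We determine how far correlation between positions lowers this threshold.**

**Suppose that the patient-by-position matrix comes from a known family of dimension $d$, up to $\kappa$ arbitrary deviations per patient. Binned matrices of low rank are an example. We give an $(\epsilon,\delta)$-private Beacon that answers all $k$-position queries with threshold $k(M^{1/3}+\sqrt\kappa)$, up to a factor polynomial in $d$, $1/\epsilon$ and logarithms. The number of patients enters only through logarithms. The Beacon needs neither population statistics nor the latent variables, and it is private on every database. Its running time is exponential.**

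**A membership inference attack shows that both exponents are optimal whenever the family contains all ladders, the pattern obtained by thresholding one ordered trait. For every other family, with $\kappa=0$, logarithmically many patients suffice to detect single values of constant frequency.**

## I. Introduction

Beacons let researchers locate biomedical data without seeing it. Even their one-bit answers reveal who is in a database [1]. Hagestedt et al. [2] responded with MBeacon, a differentially private Beacon for DNA methylation data. Its mechanism, SVT², compares each answer with a population prior and spends privacy only on disagreements.

This approach needs a prior that is rarely wrong. No population statistics were available to the authors of [2], who estimated them from pooled study data. Their experiments allow $c=630{,}000$ disagreements at $\epsilon/c=0.102$, so $\epsilon$ is about $64{,}000$. They leave for future work both the effect of correlation between positions and queries on several positions.

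Without assumptions on the data, the threshold must be of order $\sqrt M$ [3]. The relative-error mechanism PREM [4] attains $k\sqrt M$ for $k$-position queries, up to logarithms. Methylation profiles, however, are often modelled by a few hidden factors, such as age and cell composition. We ask whether a Beacon can profit from such structure when the factors, and their effect on each position, must be inferred from the very patients it protects.

### A. Contributions

**Defense Mechanism.** We say that a family of matrices, closed under selecting rows and columns, has dimension $d$ if it has at most $(2m)^{dm}$ members of size $m\times m$. For every such family we achieve threshold $\tilde O(k(M^{1/3}+\sqrt\kappa))$, where $\tilde O$ hides a polynomial in $d$, $1/\epsilon$ and logarithms. We also estimate all $k$-position counts with small relative error (Theorem 1).

**Private Compression.** The core is a privately computed code. It describes each patient by $\tilde O(M^{2/3}+\kappa)$ bits and alters each position for only $\tilde O(M^{1/3}+\sqrt\kappa)$ patients (Theorem 3).

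**Membership Inference Attack.** If the family contains all ladders and $\delta\le1/(12T)$, every $(1,\delta)$-private Beacon has $T=\Omega(M^{1/3}+\sqrt\kappa)$ (Theorem 2). This adapts known fingerprinting arguments.

**A Dichotomy.** For each fixed family of finite dimension and $\kappa=0$, the cohort size needed to detect common single values is either $O(\log M)$ or $M^{1/3}$ up to logarithms (Corollary 1).

These results are information-theoretic. The hidden factors are large, and we make no claim about cohorts of the size used in [2]. Measurement noise at a constant rate gives $\kappa=\Theta(M)$, and then there is no gain over $\sqrt M$.

### B. Organization

Section II collects the tools, and Section III states the main theorem. The attack is in Section IV. Section V presents the defense, and Section VI proves its utility. Section VII treats families without long ladders. Related work and conclusions follow. Two longer proofs are in the appendix.

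## II. Background

### A. Beacon System

A database $D$ is a list of at most $N$ rows $x\in\{0,1\}^M$, where $N,M\ge2$ are public. For methylation data, each pair of a site and a bin counts as one position. A *$k$-position query* $q$ prescribes values at up to $k$ positions, and $q(D)$ is the number of matching rows.

An answer is *correct at threshold $T$* if it is "No" when $q(D)=0$ and "Yes" when $q(D)\ge T$.

### B. Differential Privacy

Two databases are neighbors if one arises from the other by adding a row. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-private if
$$\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$$
for all neighbors $D,D'$, in either order, and all events $E$. Both parameters add under adaptive composition. We use two published results.

**Exponential mechanism [5].** Suppose each of $W$ candidates has a cost that changes by at most $\Delta$ between neighbors. Sampling with weights $\exp(-\epsilon\cdot\mathrm{cost}/(2\Delta))$ is $(\epsilon,0)$-private. With probability $1-\delta$, the chosen cost exceeds the minimum by at most $(2\Delta/\epsilon)\ln(W/\delta)$.

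**PREM [4, Theorem 3.1].** Let $F$ be a family of predicates on a finite domain $X$. Let $\epsilon\le1$, $\zeta<1/2$ and $\delta,\beta\in(0,1)$. There is a mechanism on $X^N$, $(\epsilon,\delta)$-private under replacement of one record, that outputs a weighted synthetic database $\hat D$. With probability $1-\beta$, it satisfies $|f(\hat D)-f(D)|\le\zeta f(D)+\alpha$ for all $f\in F$. Up to a factor polylogarithmic in the following expression,
$$\alpha=\frac1{\zeta\epsilon}\Big(\log N\log\frac1\delta\Big)^{3/2}\sqrt{\log|X|}\,\log\frac{|F|}\beta .$$

## III. Beacon Design

A *family* $\mathcal C$ is a nonempty set of binary matrices with the following closure property. If $A\in\mathcal C$, then $A[I,J]\in\mathcal C$ for all sequences $I$ of rows and $J$ of columns, with repetitions allowed. Let $\mathcal C_m$ be the set of its $m\times m$ members. The family has *dimension* $d\ge1$ if $|\mathcal C_m|\le(2m)^{dm}$ for all $m$.

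For an integer $0\le\kappa\le M$, a *$(\mathcal C,\kappa)$-database* is obtained from a member of $\mathcal C$ by changing at most $\kappa$ entries in each row. Deleting rows preserves this property.

Here are three examples.

- **Discrete latent variables.** Let $A_{ic}=f(u_i,v_c)$ for a fixed function $f$ and unknown $s$-bit strings $u_i,v_c$. Then $d=2s$ suffices.
- **Binned low rank.** Let $A_{ic}=1$ when $\langle u_i,v_c\rangle$ lies in an unknown interval depending on $c$, with unknown $u_i,v_c\in\mathbb R^s$. An $m\times m$ member is determined by the signs of $2m^2$ quadratics in $O(sm)$ variables. Warren's bound [6] gives $d=O(s)$. This allows an unknown monotone response at each site.
- **Ladders.** A *ladder* is a matrix $A_{ic}=\mathbf 1[i\le j_c]$ with arbitrary integers $j_c\ge0$. Ladders already occur in the previous example with $s=1$.

Throughout, $\epsilon\in(0,1]$ and $\delta,\zeta\in(0,1/2)$. The notation $\tilde O$ hides a factor
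$$\big(d\log(NM/\delta)/(\epsilon\zeta)\big)^{O(1)}$$
with an absolute exponent.

**Theorem 1.** *For every family $\mathcal C$ of dimension $d$, every $\kappa$ and every $1\le k\le M$, there is a mechanism that is $(\epsilon,\delta)$-private on all databases and outputs a weighted synthetic database $\hat D$. On each $(\mathcal C,\kappa)$-database $D$, with probability at least $1-\delta$, all $k$-position queries satisfy*
$$|q(\hat D)-q(D)|\le\zeta\,q(D)+\alpha,\qquad \alpha=\tilde O\big(k(M^{1/3}+\sqrt\kappa)\big).$$

The Beacon takes $\zeta=1/4$ and answers "Yes" when $q(\hat D)>\alpha$. With probability $1-\delta$, all its answers are correct at threshold $5\alpha$. It consults only $\hat D$, so it never has to go offline.

## IV. Membership Inference Attack

### A. Threat Model

The attacker knows the distribution of the cohort and the victim's row. She sees the answers to the single-position queries. As in [1], [2], her test is based on the likelihood. We use its derivative, following the score attacks of [7], [8].

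### B. Attacking Correlated Beacons

**Theorem 2.** *Let $\mathcal C$ contain all ladders, let $1\le T\le N$ be an integer, and let $\delta\le1/(12T)$. Suppose that on every $(\mathcal C,\kappa)$-database, a $(1,\delta)$-private Beacon answers each single-position query correctly at threshold $T$ with probability at least $2/3$. Then $T=\Omega(M^{1/3}+\sqrt\kappa)$.*

*Proof.* We use $T$ patients and $m$ active positions, and set all other positions to zero. For each patient $i$, let $\vartheta_i$ be continuous, piecewise linear and nondecreasing on $[0,1]$, rising from $0$ to $\pi/2$. Put $p_i=\sin^2\vartheta_i$. Draw independent uniform $t_c\in[0,1]$, and then independent bits $x_{ic}$ with means $p_i(t_c)$. We use two instances.

1. Take $m=M$, and let $\vartheta_i$ do all its rising, linearly, on $[(i-1)/T,i/T]$. The database is always a ladder.
2. Take $m=\kappa$ and $\vartheta_i(t)=\pi t/2$. Every row is within distance $\kappa$ of zero, and the zero matrix is a ladder.

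Define
$$s_{ic}=\frac{p_i'(t_c)\,(x_{ic}-p_i(t_c))}{p_i(t_c)(1-p_i(t_c))},$$
with $s_{ic}=0$ if the denominator vanishes. Given $t$, these variables are independent and centered. Moreover, $\mathbb E|s_{ic}|=2$ and $\mathbb E s_{ic}^2=\int4\vartheta_i'^2=:I$. Here $I=\pi^2T$ in the first instance and $I=\pi^2$ in the second.

Let $a_c\in\{0,1\}$ be the answer to "is there a 1 at position $c$?". The attacker's statistic is $S_i=\sum_ca_cs_{ic}$. For almost all $t$,
$$\frac{\partial}{\partial t_c}\mathbb E[a_c\mid t]=\sum_i\mathbb E[a_cs_{ic}\mid t].$$
Column $c$ has count $0$ at $t_c=0$ and count $T$ at $t_c=1$. Integrating over $t$ gives $\sum_i\mathbb ES_i\ge m/3$.

Let $S_i'$ be the same statistic computed from the answers on the database without row $i$. Given $t$, those answers are independent of row $i$, so $\mathbb ES_i'^2\le mI$. Fix $t$ and the database, apply privacy to the positive part of the statistic, and average:
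$$\mathbb ES_i\le e\,\mathbb E|S_i'|+\delta\sum_c\mathbb E|s_{ic}|\le e\sqrt{mI}+2\delta m .$$
Summing over $i$ gives $m/6\le eT\sqrt{mI}$. The two instances yield $M=O(T^3)$ and $\kappa=O(T^2)$. ∎

Pure privacy, which SVT² provides, cannot reach this threshold. Consider the $2^M$ ladders made of $T$ identical rows. They require distinct answer vectors, and each is at distance $T$ from the empty database. If all answers are correct with probability $2/3$, group privacy gives $\frac23 2^Me^{-\epsilon T}\le1$. Hence $T=\Omega(M/\epsilon)$ when $\delta=0$.

## V. Defense

### A. Intuition

Take $n$ patients and $\kappa=0$. We can afford to select privately a model of nearly $n$ bits. Such a model assigns each patient a short type and predicts a typical position with only $\tilde O(1)$ errors.

A patient affects the fit at a position only if a plausible predictor is wrong about her. For a typical patient this happens at about $M/n$ positions. Noise of order $\sqrt{M/n}$ hides this influence, and the noise is below $n$ once $n>M^{1/3}$. Random audits find the atypical patients and pass them to a later stage.

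We will prove the following statement.

**Theorem 3.** *For every family $\mathcal C$ of dimension $d$ and every $\kappa$, an $(\epsilon,\delta)$-private mechanism outputs a map $\psi:\{0,1\}^M\to\{0,1\}^M$ with*
$$\log|\operatorname{image}\psi|=\tilde O(M^{2/3}+\kappa).$$
*On each $(\mathcal C,\kappa)$-database $D$, with probability at least $1-\delta$, every position $c$ satisfies*
$$\#\{x\in D:\psi(x)_c\ne x_c\}=\tilde O(M^{1/3}+\sqrt\kappa).$$

### B. Selecting a Model

A *model* consists of a finite set $U$ of types, a map $\phi:\{0,1\}^M\to U$, and a nonempty set $H$ of predictors $h:U\to\{0,1\}$. A predictor $h$ *errs* on row $x$ at position $c$ if $h(\phi(x))\ne x_c$. For $t>0$, put
$$\Phi_t(D)=\min_{h_1,\dots,h_M\in H}\ \sum_{x\in D}\min\big(t,\ \#\{c:h_c(\phi(x))\ne x_c\}\big).$$
Adding a row changes $\Phi_t$ by at most $t$. We write $\Phi$ for the untruncated value, which equals $\Phi_t$ for $t\ge M$.

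**Lemma 1.** *There is $r=\tilde O(1)$ with the following property. For each $1\le m\le N$ there is a set $\mathcal M_m$ of models, depending only on $\mathcal C,m,N,M$, such that $\ln|\mathcal M_m|\le rm$ and each model has $\ln|U|,\ln|H|\le r$. Every $(\mathcal C,\kappa)$-database with at most $n\le N$ rows has a model in $\mathcal M_m$ with*
$$\Phi(D)\le 2n\kappa+nMr/m .$$

The proof is in Appendix A. It is the only place where the dimension is used.

Private selection can leave some rows that fit very badly, and these could distort every position. Algorithm 1 removes them in rounds. It takes a public size guess $n$ with $880a\le n\le N$, and uses
$$R=\lceil\log_2M\rceil+1,\qquad a=\frac{2R}\epsilon\Big(r+\ln\frac{MR}\delta\Big),\qquad m=\Big\lfloor\frac n{880a}\Big\rfloor,$$
$$b=\max\Big\{1,\ 880\Big(2\kappa+\frac{Mr}m+\frac{4aRM}n\Big)\Big\}=\tilde O\Big(1+\kappa+\frac Mn\Big).$$

**Algorithm 1: select a model and clean the database.** Every selection uses the exponential mechanism with parameter $\epsilon/R$.

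1. Select and publish a model from $\mathcal M_m$, with cost $\Phi_b(D)$ and sensitivity $b$.
2. For $t=b,2b,4b,\dots$ while $t<M$, select, publish and apply a *filter*.
   - A filter is a list of $\lceil M/t\rceil$ pairs $(c,h)\in[M]\times H$. It rejects a row if some listed $h$ errs on it at $c$.
   - Its cost is $\Phi_{2t}(\text{rows it keeps})+b\cdot\#\{\text{rows it rejects}\}$, which has sensitivity $2t$.

**Lemma 2.** *The published output of Algorithm 1 is $(\epsilon,0)$-private. On a $(\mathcal C,\kappa)$-database with at most $n$ rows, with probability $1-\delta$, at most $n/8$ rows are rejected and the remaining database $D_1$ has $\Phi(D_1)\le nb$.*

*Proof.* There are at most $R$ selections, which proves privacy. With probability $1-\delta$, the first has excess cost at most $amb\le nb/880$, and each later one has excess at most $a\lceil M/t\rceil\cdot2t\le4aM$.

Consider round $t$, and fix predictors $h_c$ attaining $\Phi_t$ on the current rows. Form a filter from pairs $(c,h_c)$ with independent uniform $c$. A row with $j$ errors is kept with probability at most $e^{-j/t}$, and $je^{-j/t}\le\min(j,t)$. It is rejected with probability at most $(2/t)\min(j,t)$. Hence some filter costs at most $(1+2b/t)\Phi_t$.

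Let $\Psi$ be $\Phi_t$ of the current rows plus $b$ times the number of rows rejected so far. After the round, $\Psi$ is at most $(1+2b/t)\Psi+4aM$. The product of these factors is at most $e^4<55$. By Lemma 1, the final value is at most
$$55\,\big(2n\kappa+nMr/m+nb/880+4aRM\big)\le nb/8 .$$
At the end $t\ge M$, so both claims follow. ∎

### C. Publishing the Predictors

Algorithm 2 publishes one predictor for each position. Each row has a counter of *charges* and is *live* until it has received $K$ of them. For $S\subseteq U$, let $D^\circ(S)$ be the number of live rows with type in $S$.

The algorithm maintains public weights $w$ on $U$, initially $1/|U|$ each. They approximate $D^\circ$ on the sets $h\triangle h'=\{u:h(u)\ne h'(u)\}$. The parameters are
$$K=\Big\lceil128\Big(1+\ln\frac{N|U|}\delta\Big)\Big\rceil,\qquad \lambda=\Big\lceil\frac{\ln(2e/\delta)}\epsilon\Big\rceil,\qquad \xi=\frac1{15(\lambda+1)\sqrt K},$$
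$$\gamma=\lceil\log_2|H|\rceil+1,\qquad Z=M+\lceil4+4N\ln(N|U|)\rceil,\qquad \tau=\frac4\xi\Big(\gamma+\ln\frac{10Z|H|^2}\delta\Big),$$
$$B=b+\frac{M\tau}n,\qquad \sigma=\frac{52\gamma\sqrt B}\xi,\qquad \Theta=\sigma\ln\frac{2M|H|}\delta .$$
Thus $\tau=\tilde O(1)$, $B=\tilde O(1+\kappa+M/n)$ and $\Theta=\tilde O(\sqrt B)$.

**Algorithm 2: publish audited predictors.** For $c=1,\dots,M$, perform the following steps and publish every draw.

1. *Calibrate.* For $h,h'\in H$ and $\iota\in\{\pm1\}$, put $S=h\triangle h'$ and
$$v=\iota\,(D^\circ(S)-w(S))-D^\circ(S)/2 .$$
Draw either a triple $(h,h',\iota)$, with weight $\exp(\xi(2v-\tau)/4)$, or $\bot$, with weight $1$. After a triple, multiply $w$ by $1+\iota/4$ on $S$, charge every live row with type in $S$, and repeat this step. After $\bot$, continue.

2. *Predict.* Let $\mathrm{err}(h)$ count the live rows on which $h$ errs at $c$. Put $z(h)=\mathrm{err}(h)+\tau$. Let $\mu$ be the distribution on $H$ proportional to $z(h)^{-\gamma}$, and define
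$$s(g)=\mathbb E_{h\sim\mu}\big[w(g\triangle h)+\mathrm{err}(h)\big]\qquad(g\in H).$$
Give $(g,\text{light})$ the cost $s(g)$, and give $(g,\text{heavy})$ the cost $s(g)/2+\Theta$. Draw a pair with weight $\exp(-\mathrm{cost}/\sigma)$. Its predictor is $g_c$, and its label marks position $c$ as light or heavy.

3. *Audit.* Independently, with probability $1/B$, draw $h\sim\mu$ and charge every live row on which $h$ errs at $c$.

The algorithm aborts with a fixed output if it needs more than $Z$ calibration draws in total.

Write $z_*=\min_hz(h)$. Then
$$\mathbb E_\mu z\le2z_*+\sum_{h:\,z(h)>2z_*}z_*\Big(\frac{z_*}{z(h)}\Big)^{\gamma-1}\le3z_* .\tag{1}$$

**Lemma 3.** *On every database with at most $n'$ rows, where $1\le n'\le N$, the following hold with probability $1-\delta/2$. The algorithm does not abort. Calibration makes at most $Kn'/8$ charges. At every prediction step, every set $S=h\triangle h'$ satisfies*
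$$|w(S)-D^\circ(S)|\le D^\circ(S)/2+\tau .\tag{2}$$

*Proof.* Call a draw faulty if it picks a triple with $v<1$, or if it picks $\bot$ while some triple has $v>\tau$. Each draw is faulty with probability at most $5|H|^2e^{-\xi\tau/4}\le\delta/(2Z)$. Assume there is no fault. Then (2) holds.

Weights are raised only when $w(S)<D^\circ(S)/2$, so $w(u)\le N$ throughout. Hence
$$V=\sum_{u\in U}\Big(w(u)+D^\circ(u)\ln\frac N{w(u)}\Big)$$
is nonnegative, and it does not increase when a row ceases to be live. Initially $V\le1+n'\ln(N|U|)$.

Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/4$, an update changes $V$ by at most
$$\tfrac\iota4\big(w(S)-D^\circ(S)\big)+\tfrac1{16}D^\circ(S)=-\tfrac v4-\tfrac1{16}D^\circ(S).$$
So there are at most $Z-M$ updates. They make at most $16(1+n'\ln(N|U|))\le Kn'/8$ charges. ∎

### D. Differential Privacy Proof

**Theorem 4.** *For every model, the transcript of Algorithm 2 is $(\epsilon,\delta)$-private on all databases of at most $N$ rows.*

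*Proof sketch.* Fix an added row $x$. At a given position, let $p$ be the $\mu$-probability of erring on $x$. The row changes the weight of $h$ by a relative amount of at most $\gamma/z(h)$. Calibration keeps the integrand in $s(g)$ within $12z(h)$ of its mean. The two factors of $z(h)$ cancel, so every cost moves by $O(\gamma p)$, however badly the position fits.

The resulting $\chi^2$-divergence is $O(\xi^2)$ times the probability that $x$ is charged. The same holds for calibration draws. A supermartingale then bounds the total privacy loss by the $K$ charges that $x$ can receive. Appendix B gives the full proof. ∎

## VI. Researcher Utility

**Lemma 4.** *Suppose that the input $D_1$ of Algorithm 2 has at most $n$ rows and that $\Phi(D_1)\le nb$. With probability at least $1-3\delta$:*

1. *At most $n/4$ rows cease to be live.*
2. *At each light position $c$, the predictor $g_c$ errs on at most $8\Theta+2\tau$ of the rows that are live at the end.*
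3. *At heavy positions, the predictors make at most $46nB$ errors in total on those rows.*

*Proof.* Let $z_c$ be $\tau$ plus the least number of errors of any predictor at position $c$ on $D_1$. The live set only shrinks, so $z_*\le z_c$ at position $c$. Also $\sum_cz_c\le nB$.

Let $Y_c\le n$ be the number of audit charges at position $c$. By (1), its conditional mean is at most $3z_c/B$. Using $e^y\le1+2y$ on $[0,1]$, we obtain
$$\mathbb E\exp\Big(\sum_cY_c/n\Big)\le e^6 .$$
Thus $\sum_cY_c\le Kn/8$, except with probability $e^{6-K/8}\le\delta$. Together with Lemma 3, there are at most $Kn/4$ charges. This proves the first claim.

Except with probability $\delta$, every prediction draw has cost within $\Theta$ of the minimum. Inequality (2) gives $w(S)\le2D^\circ(S)+2\tau$ and $D^\circ(S)\le2w(S)+2\tau$.

Let $h_*$ minimize $\mathrm{err}$. Since $D^\circ(h_*\triangle h)\le\mathrm{err}(h_*)+\mathrm{err}(h)$,
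$$s(h_*)\le2z_*+3\,\mathbb E_\mu z\le11z_* .$$
For every $g$,
$$\mathrm{err}(g)\le\mathbb E_\mu[D^\circ(g\triangle h)+\mathrm{err}(h)]\le2s(g)+2\tau .$$

If $(g,\text{light})$ is drawn, comparison with $(g,\text{heavy})$ gives $s(g)\le s(g)/2+2\Theta$. Hence $\mathrm{err}(g)\le8\Theta+2\tau$.

If $(g,\text{heavy})$ is drawn, comparison with $(h_*,\text{light})$ gives $s(g)\le22z_*$. Hence $\mathrm{err}(g)\le46z_c$. Summing over $c$ proves the last claim. ∎

*Proof of Theorem 3.* A *stage* with size guess $n$ runs Algorithm 1, and then Algorithm 2 on the rows that were not rejected. It *accepts* a row that passes all filters, stays live, and has at most $368B$ errors at heavy positions. Acceptance depends only on the row and the published transcript. It is therefore defined for every $x\in\{0,1\}^M$.

For an accepted row, set
$$\psi(x)_c=\begin{cases}g_c(\phi(x))&\text{if $c$ is light,}\\ x_c&\text{if $c$ is heavy.}\end{cases}$$
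This vector is determined by $\phi(x)$ and the heavy positions at which $g_c$ errs on $x$. So it takes at most $|U|(M+1)^{368B}$ values.

Suppose the stage receives a $(\mathcal C,\kappa)$-database of at most $n$ rows. By Lemmas 2 and 4, with probability $1-4\delta$, it leaves at most $n/8+n/4+n/8=n/2$ rows unaccepted.

Run stages with $n=N,N/2,N/4,\dots$ while $n\ge n_0:=\max(M^{1/3},880a)$. Each stage receives the rows that have not yet been accepted. Map rows that are never accepted to the zero vector.

There are at most $J=\lceil\log_2N\rceil+1$ stages. Run each algorithm with parameters $\epsilon/(2J)$ and $\delta/(4J)$. Given the earlier transcript, neighboring databases produce equal or neighboring inputs to the next algorithm. Composition therefore proves privacy.

Every stage has $n\ge M^{1/3}$, so $B=\tilde O(M^{2/3}+\kappa)$. This bounds the image of $\psi$. With probability $1-\delta$, all stages succeed and fewer than $n_0$ rows remain. Each stage alters a position for at most $8\Theta+2\tau=\tilde O(M^{1/3}+\sqrt\kappa)$ rows. Adding up over the stages and the remaining rows completes the proof. ∎

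*Proof of Theorem 1.* Obtain $\psi$ from Theorem 3 with parameters $(\epsilon/2,\delta/2)$. Apply it to every row, and pad the result to $N$ records with a dummy that matches no query. Neighboring databases now differ by one replacement.

Run PREM with parameters $(\epsilon/2,\delta/2)$ and $\beta=\delta/2$. Its domain is the image of $\psi$ together with the dummy. There are at most $(2M+1)^k$ queries, so its additive error is
$$\tilde O\big(k\sqrt{M^{2/3}+\kappa}\big).$$

A query can distinguish $x$ from $\psi(x)$ only if they differ at one of its $k$ positions. Hence $|q(\psi(D))-q(D)|=\tilde O(k(M^{1/3}+\sqrt\kappa))$. The two bounds together prove the theorem. ∎

## VII. Families without Long Ladders

Theorem 2 needs ladders. If a family omits one, common values can be released with far fewer patients, whatever its dimension.

We use a lemma of Shelah and Hodges [9], in the form also proved in [10]. *If $\mathcal C$ omits some ladder, there is $\ell$ such that no member admits a complete binary decision tree of depth $\ell$, querying columns, in which every leaf is reached by a row.* The nearly constant subsets below are the good sets of Malliaris and Shelah [11].

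**Theorem 5.** *Let $\mathcal C$ omit a ladder, and let $0<\eta\le1/10$. There is a constant $C=C(\mathcal C,\eta)$ such that the following holds for $N\ge C\log(M/\delta)/\epsilon$. An $(\epsilon,\delta)$-private mechanism estimates all single-position counts of each $(\mathcal C,0)$-database within $4\eta N$, with probability $1-\delta$.*

*Proof.* For a set $S$ of rows, let $\mathrm{dev}(S)$ be the largest minority count at any position.

Every nonempty $S$ has a subset $S'$, cut out by at most $\ell$ position values, with $|S'|\ge\eta^\ell|S|$ and $\mathrm{dev}(S')\le\eta|S'|$. Otherwise we could split recursively to depth $\ell$, always leaving more than an $\eta$ fraction on both sides. This would give a forbidden tree.

Run $\lceil4\eta^{-\ell-1}\rceil$ rounds. Each call below uses parameters $\epsilon',\delta'$ that are sufficiently small constant multiples of $\epsilon,\delta$.

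1. With the exponential mechanism, choose an $\ell$-position query whose set $S'$ of matching remaining rows has a large score $2\eta|S'|-\mathrm{dev}(S')$. The score has sensitivity 1.
2. Add Laplace noise of scale $1/\epsilon'$ to the margin $|S'|-2\,\mathrm{dev}(S')$, which also has sensitivity 1.
3. If the result exceeds $1+\ln(1/\delta')/\epsilon'$, publish the majority row of $S'$ with weight $|S'|+\mathrm{Lap}(1/\epsilon')$, and remove $S'$.

If the majority rows for two neighbors differ, both margins are at most 1. The test then passes with probability at most $\delta'$. This is the propose-test-release argument [12], and composition proves privacy.

For large $C$, with probability $1-\delta$, all noise and selection errors are below any prescribed constant multiple of $N$. While at least $\eta N$ rows remain, the chosen score is then at least $\eta^{\ell+2}N/2$. It follows that $\mathrm{dev}(S')\le2\eta|S'|$, that $|S'|\ge\eta^{\ell+1}N/4$, and that the test passes. So the number of remaining rows falls below $\eta N$ within the allotted rounds.

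Estimate the counts from the published weighted rows. Replacing rows by majority rows up to that point costs at most $2\eta N$. The last $\eta N$ rows and the noise each cost at most $\eta N$. ∎

**Corollary 1.** *Fix a family $\mathcal C$ of finite dimension. Let $N^*(M)$ be the least $N$ for which a $(1,1/M)$-private Beacon answers all single-position queries on each $(\mathcal C,0)$-database correctly at threshold $\lceil N/2\rceil$, with probability $2/3$. If $\mathcal C$ omits a ladder, then $N^*(M)=O(\log M)$. Otherwise*
$$\Omega(M^{1/3})\le N^*(M)\le M^{1/3}(\log M)^{O(1)} .$$

*Proof.* In the first case, apply Theorem 5 with $\eta=1/20$ and answer "Yes" when the estimate exceeds $N/4$. In the second case, apply Theorems 1 and 2. If the condition on $\delta$ in Theorem 2 fails, then already $T>M/12$. ∎

## VIII. Related Work

**Attacks on Beacons.** Shringarpure and Bustamante [1] introduced likelihood-ratio attacks on Beacons. Bun, Ullman and Vadhan [3] derived the $\sqrt M$ barrier from fingerprinting codes. Bun, Nissim and Stemmer [13] used the ladder code of Boneh and Shaw [14] to show that privately learning $M$ thresholds takes about $M^{1/3}$ samples or more. Theorem 2 is a version of these two bounds for Beacons, without logarithmic losses.

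**Protection for Structured Data.** The closest setting is that of [13], where every column is a known kind of function of an observed covariate. The general upper bounds there grow like $\sqrt M$. Point functions and uniformly distributed parities avoid this growth. Here the covariates are hidden, rows may deviate from the model, and the threshold depends only polylogarithmically on $N$. Exact short labels need not even exist for families of this size, by a result of Hatami and Hatami [15]. This is why Lemma 1 is approximate.

Singhal and Steinke [16] privately recover linear subspaces, but binning destroys linear structure. Gaucher et al. [17] prove that an unknown covariance makes private mean estimation depend on the dimension.

**Techniques.** Calibration is a form of private multiplicative weights [18], with relative-error tests as in [4]. Approximating the data on disagreement sets is also used in [13]. Charging individual rows comes from Kaplan, Mansour and Stemmer [19] and from Cohen and Lyu [20]. Gupta et al. [21] earlier charged exponential-mechanism draws to the elements they cover. Lemma 1 combines the halving algorithm with the symmetry argument of Haussler, Littlestone and Warmuth [22].

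## IX. Conclusion

For data close to a known family of bounded dimension, a private Beacon can answer all queries on a bounded number of positions at threshold $M^{1/3}+\sqrt\kappa$, up to logarithms and privacy parameters. It needs no population prior. Both exponents are optimal when the family contains all ladders.

Two questions remain. We have not optimized the dependence on $d$ and $k$. We also do not know whether the same threshold can be reached in polynomial time, even for binned matrices of constant rank.

## References

[1] S. Shringarpure and C. Bustamante, "Privacy risks from genomic data-sharing beacons," *Am. J. Hum. Genet.*, 2015.

[2] I. Hagestedt, Y. Zhang, M. Humbert, P. Berrang, H. Tang, X. Wang and M. Backes, "MBeacon: Privacy-preserving beacons for DNA methylation data," NDSS, 2019.

[3] M. Bun, J. Ullman and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," STOC, 2014.

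[4] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi and S. Sachdeva, "PREM: Privately answering statistical queries with relative error," arXiv:2502.14809, 2025.

[5] F. McSherry and K. Talwar, "Mechanism design via differential privacy," FOCS, 2007.

[6] H. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. AMS*, 1968.

[7] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

[8] T. Cai, Y. Wang and L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," preprint, 2023.

[9] W. Hodges, *Model Theory*, Cambridge University Press, 1993.

[10] N. Alon, R. Livni, M. Malliaris and S. Moran, "Private PAC learning implies finite Littlestone dimension," STOC, 2019.

[11] M. Malliaris and S. Shelah, "Regularity lemmas for stable graphs," *Trans. AMS*, 2014.

[12] C. Dwork and J. Lei, "Differential privacy and robust statistics," STOC, 2009.

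[13] M. Bun, K. Nissim and U. Stemmer, "Simultaneous private learning of multiple concepts," ITCS, 2016.

[14] D. Boneh and J. Shaw, "Collusion-secure fingerprinting for digital data," *IEEE Trans. Inf. Theory*, 1998.

[15] H. Hatami and P. Hatami, "The implicit graph conjecture is false," FOCS, 2022.

[16] V. Singhal and T. Steinke, "Privately learning subspaces," NeurIPS, 2021.

[17] R. Gaucher, E. Linder, A. Smith, J. Ullman and L. Zakynthinou, "Dimension-free private mean estimation is impossible without the covariance," arXiv:2611.06615, 2026.

[18] M. Hardt and G. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," FOCS, 2010.

[19] H. Kaplan, Y. Mansour and U. Stemmer, "The sparse vector technique, revisited," COLT, 2021.

[20] E. Cohen and X. Lyu, "The target-charging technique for privacy analysis across interactive computations," NeurIPS, 2023.

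[21] A. Gupta, K. Ligett, F. McSherry, A. Roth and K. Talwar, "Differentially private combinatorial optimization," SODA, 2010.

[22] D. Haussler, N. Littlestone and M. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inf. Comput.*, 1994.

## X. Appendix

### A. Full Proof of Lemma 1

Assume that $D$ is nonempty, since otherwise any model works. Let $A\in\mathcal C$ be within distance $\kappa$ of $D$ in each row. Put $r_0=d\log_2(2N+2)$, so that $|\mathcal C_j|\le2^{r_0j}$ for $j\le N+1$.

**Predicting an entry.** Draw $m+1$ row indices and $m+1$ column indices of $A$, independently and uniformly. They define a member of $\mathcal C_{m+1}$. Reveal its entries in a fixed order. Predict each by a majority vote of the members of $\mathcal C_{m+1}$ that agree with the entries revealed so far, breaking ties toward 0.

Each mistake at least halves this set, so there are at most $r_0(m+1)$ mistakes. Some cell therefore has error probability at most $r_0/m$. Fix the other $m$ row indices $I$ and the other $m$ column indices $J$ so that this bound holds conditionally.

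Define the signatures $u_i=A[i,J]$ and $v_c=A[I,c]$ in $\{0,1\}^m$. The prediction is a function $f(u_i,v_c)$, where $f$ is determined by the cell and by $A[I,J]\in\mathcal C_m$. Thus
$$\Pr_{i,c}[f(u_i,v_c)\ne A_{ic}]\le r_0/m .\tag{3}$$

**Listing the signatures.** Take the first $j-1$ rows of a member of $\mathcal C_m$, where $j\le m$. The *list* of this prefix consists of the vectors that occur as row $j$ in at least a $2^{-2r_0}$ fraction of the members with this prefix. A list has at most $2^{2r_0}$ elements. It is specified by $j$ and one member of $\mathcal C_m$.

Let $P$ be any nonempty set of patients, and stack the signatures of $m$ independent uniform members of $P$. The result lies in $\mathcal C_m$. Its $m$ successive continuation fractions multiply to $1/|\mathcal C_m|\ge2^{-r_0m}$. So at most half of them are below $2^{-2r_0}$. Averaging over $j$ and the prefix, some list contains the signatures of at least half of $P$.

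By repetition, a union $U$ of at most $1+\log_2N$ lists contains every $u_i$. The same argument for columns gives a union $U'$ of at most $1+\log_2M$ lists that contains every $v_c$. Set
$$H=\{f(\cdot,v):v\in U'\},\qquad h_c=f(\cdot,v_c).$$

**Reading a type from a noisy row.** Draw $m$ independent uniform *anchor* positions. Let $\phi(x)$ be the first $u\in U$ that minimizes the number of anchors $c$ with $h_c(u)\ne x_c$.

Fix row $x_i$ of $D$. Let $X(u)$ be this number of anchors, and let $\ell_i(u)$ be the corresponding fraction of all positions. For each $u$,
$$\mathbb E\big[e^{m\ell_i(u)/2}\,2^{-X(u)}\big]=\big(e^{\ell_i(u)/2}(1-\ell_i(u)/2)\big)^m\le1 .$$
Summing over $u$ and applying Jensen's inequality gives
$$\mathbb E\max_u\big(m\ell_i(u)/2-X(u)\ln2\big)\le\ln|U| .$$
Since $X(\phi(x_i))\le X(u_i)$, we obtain
$$\mathbb E\,\ell_i(\phi(x_i))\le2\ell_i(u_i)+2\ln|U|/m .$$
By (3), the average of $\ell_i(u_i)$ over the patients is at most $\kappa/M+r_0/m$. Some choice of anchors therefore gives
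$$\Phi(D)\le2n\kappa+2nM(r_0+\ln|U|)/m .$$

**Counting the models.** The model is determined by the cell, the matrix $A[I,J]$, the $O(\log(NM))$ lists, and the $m$ pairs $(c,v_c)\in[M]\times U'$ for the anchors. This takes $O(mr_0\log(NM))$ bits. Let $\mathcal M_m$ consist of all models with such a description, and let $r$ be a sufficiently large constant multiple of $r_0\log(NM)$. ∎

### B. Full Proof of Theorem 4

Let $Q$ be the law of the transcript on $D$, and let $P$ be its law on $D$ with an added row $x$. A transcript prefix determines $w$ and the charges of every row, including those that $x$ would have received. After the same prefix, the two live sets differ at most in $x$. Below, $D^\circ,\mathrm{err},z,\mu$ and $s$ refer to $D$.

Let $G$ be the set of transcripts in which, at every prediction step,
$$w(S)\le2D^\circ(S)+2\tau\quad\text{for all }S=h\triangle h' .\tag{4}$$
Since $\tau\ge2$, inequality (2) for either database implies (4). By Lemma 3, $P(G)\ge1-\delta/2$ and $Q(G)\ge1-\delta/2$.

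A *move* is either one calibration draw, or one prediction together with its audit. Fix a prefix, and assume (4) if the next move is a prediction. Let $\rho$ be the conditional likelihood ratio $P/Q$ of that move. Let $\mathcal E$ be the event that it charges $x$. We claim that
$$|\ln\rho|\le3\xi,\qquad \mathbb E_Q(\rho-1)^2\le12\xi^2\,Q(\mathcal E).\tag{5}$$
If $x$ is no longer live, then $\rho=1$. So assume that $x$ is live.

**Reweighting an event.** Suppose a distribution is multiplied by a function $t$ and renormalized. Assume that $t=1$ outside an event of probability $p$, and that $|\ln t|\le\xi$. The likelihood ratio is $t/\mathbb Et$. Since $\xi\le1/4$,
$$\Big|\ln\frac t{\mathbb Et}\Big|\le2\xi,\qquad \frac{\operatorname{Var}t}{(\mathbb Et)^2}\le p\,(e^\xi-1)^2e^{2\xi}\le4\xi^2p .\tag{6}$$

**Proof of (5) for calibration.** The row $x$ changes $v$ by at most $3/2$, and only for the triples that would charge it. So (6) applies with $p=Q(\mathcal E)$. □

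**Proof of (5) for prediction and audit.** Let $E\subseteq H$ be the set of predictors that err on $x$ at this position, and let $p=\mu(E)$. Then $Q(\mathcal E)=p/B$.

Adding $x$ turns $\mu$ into $\mu'=t\mu/\mathbb E_\mu t$, where $t=(1+1/z)^{-\gamma}$ on $E$ and $t=1$ elsewhere. We have
$$0\le1-t\le-\ln t\le\gamma/z\le\xi,\qquad \mathbb E_\mu t\ge1/2 .$$
By (6), the likelihood ratio $\rho_2$ of the audit satisfies $|\ln\rho_2|\le2\xi$ and $\mathbb E_Q(\rho_2-1)^2\le4\xi^2p/B$.

Fix $g$ and put $F(h)=w(g\triangle h)+\mathrm{err}(h)$. By (4) and $D^\circ(h\triangle h')\le\mathrm{err}(h)+\mathrm{err}(h')$,
$$|F(h)-F(h')|\le w(h\triangle h')+\mathrm{err}(h)+\mathrm{err}(h')\le3\big(z(h)+z(h')\big).$$
Averaging over $h'\sim\mu$ and using (1) gives $|F(h)-s(g)|\le12z(h)$.

With $x$ present, $F$ becomes $F+\mathbf 1_E$. The new score $s'$ therefore satisfies
$$|s'(g)-s(g)|\le\mu'(E)+\frac{\big|\mathbb E_\mu[(t-1)(F-s(g))]\big|}{\mathbb E_\mu t}\le2p+24\gamma p\le26\gamma p .$$
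Every cost changes by at most this amount. Hence the likelihood ratio $\rho_1$ of the prediction satisfies
$$|\ln\rho_1|\le52\gamma p/\sigma=\xi p/\sqrt B,\qquad \mathbb E_Q(\rho_1-1)^2\le4\xi^2p/B .$$

The prediction and the audit are independent, so $\rho=\rho_1\rho_2$ and
$$\mathbb E_Q(\rho-1)^2\le(1+4\xi^2p/B)^2-1\le12\xi^2p/B .$$
This proves (5). □

**Summing over the moves.** Let $\nu\in\{\lambda+1,-\lambda\}$. By (5), $|\ln\rho|\le1/(\lambda+1)$. Hence $\rho^\nu\ge1/3$, and Taylor's theorem gives
$$\rho^\nu\le1+\nu(\rho-1)+3(\lambda+1)^2(\rho-1)^2 .$$
Using $\mathbb E_Q\rho=1$ and $1-e^{-1/K}\ge1/(2K)$, we get
$$\mathbb E_Q\big[\rho^\nu e^{-\mathbf 1_{\mathcal E}/K}\big]\le1+Q(\mathcal E)\Big(36(\lambda+1)^2\xi^2-\frac1{6K}\Big)\le1 .$$

Multiply the factors $\rho^\nu e^{-\mathbf 1_{\mathcal E}/K}$ over the moves, and set the product to zero once (4) fails at a prediction step. The result is a nonnegative supermartingale under $Q$, with at most $Z+M$ steps. The row $x$ is charged at most $K$ times. So the likelihood ratio $\Lambda$ of the whole transcript satisfies
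$$\mathbb E_Q[\Lambda^\nu\mathbf 1_G]\le e .$$

Markov's inequality with $\nu=\lambda+1$ gives
$$P(G,\ \Lambda>e^\epsilon)\le e^{1-\lambda\epsilon}\le\delta/2 .$$
With $\nu=-\lambda$, it gives $Q(G,\ \Lambda<e^{-\epsilon})\le\delta/2$. Adding the probability of the complement of $G$ proves the privacy inequality in both directions. ∎
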